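# Minimax importance sampling from two tangent Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density whose potential has curvature between $\nu$ and $\beta$ lies between two tangent Gaussian functions. Envelopes of such functions have recently been used to certify the variance of an importance sampler, and to tune its proposal, in dimensions one and two. We ask which proposal the two Gaussians prescribe in dimension $d$, and what variance they guarantee.

We prove that every Rényi divergence between the target and an isotropic Gaussian proposal centred at its mode is at most the sum of the divergences of the two normalized tangent Gaussians. A single non-Gaussian target, built on a circular cone, attains this bound for all orders, up to the contribution of one coordinate. We deduce an explicit Gaussian proposal whose worst-case second moment of the weights is optimal among all proposals, up to a factor independent of $d$. No deterministic method improves its exponential rate with subexponentially many tangency points. When the mean is known instead of the mode, the sum becomes a maximum for the second moment, and the optimal rate is the Kantorovich constant.

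## 1. Introduction and Problem Statement

### 1.1. Introduction

Importance sampling (IS) estimates moments of a target density $p$ from samples of a proposal $q$. Its error is governed by the second moment $\rho=\int p^2/q$ of the weights [2], and its sample size by the Kullback–Leibler (KL) divergence [3]. Both quantities are usually intractable. Martin, Chouzenoux and Elvira [1] enclose the IS variance between deterministic bounds, obtained from envelopes of Gaussian minorants and majorants that are refined by adding tangency points. They then tune the width of the proposal numerically.

Several bounds are available in arbitrary dimension, in terms of the ratio $\kappa=\beta/\nu$. With one tangency point at the mode, the construction of [1] gives at best $\rho\le\kappa^d$. Using the majorant as a proposal bounds the weights by $\kappa^{d/2}$, and the same factor is the standard warm-start estimate for Markov chain samplers [4]. Gaussian exponential integrability inequalities [6] do better for $\kappa$ near one. In particular, Fan, Yuan and Chen [5] use the Maurey–Pisier inequality to reach the regime $d(\kappa-1)^2\lesssim1$, with non-optimal constants.

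Sharp inequalities are known for related problems in which the weight is log-concave or log-convex [7, 8], or in which semi-log-concavity and symmetry assumptions lead to Gaussian extremizers [9, 10]. The best proposal has a curvature strictly between $\nu$ and $\beta$, so its weight is in general neither log-concave nor log-convex, and the worst target is not Gaussian. To our knowledge, neither the worst-case variance nor the best proposal has been determined.

### 1.2. Problem Statement

Let $0<\nu<\beta$, $L=\beta-\nu$, and let $p=e^{-\phi}/\mathcal Z$ be a probability density on $\mathbb R^d$.

**Assumption 1.** The functions $\phi-\frac\nu2|\cdot|^2$ and $\frac\beta2|\cdot|^2-\phi$ are convex.

This is the setting of [1] with constant isotropic curvatures, as in the two-dimensional logistic example of that work. We write $g_a$ for the density of $\mathcal N(0,a^{-1}I_d)$. If the mode of $p$ is at the origin, the majorant and minorant tangent there are multiples of $g_\nu$ and $g_\beta$, respectively. We set
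$$
\rho(p,q)=\int\frac{p^2}{q},\qquad D_\alpha(p\|q)=\frac1{\alpha(\alpha-1)}\log\int p^\alpha q^{1-\alpha}.
$$
By continuity, $D_1(p\|q)=\mathrm{KL}(p\|q)$ and $D_0(p\|q)=\mathrm{KL}(q\|p)$. Negative orders correspond to divergences of $q$ from $p$, which measure warm starts.

Our goal is to find the smallest value of $\rho$ that a proposal built from tangency points can guarantee over all such targets.

### 1.3. Paper Contributions and Outline

Section 2 establishes the *sum rule*
$$
D_\alpha(p\|g_b)\le D_\alpha(g_\nu\|g_b)+D_\alpha(g_\beta\|g_b),
$$
and Section 3 extends the resulting variance bound to any tangency point. Section 4 proves sharpness. Section 5 contains the main result, Theorem 4, which solves the minimax problem over all proposals and limits the gain from additional tangency points. Section 6 gives numerical values, and Section 7 treats targets with known mean. The classical results we use are stated in Appendix A.

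## 2. A first bound, from the mode

### 2.1. A condition at one tangency point

The upper bounds of Sections 2 and 3 need only the following *sector condition* [11], at a single point $t$.

**Assumption 2.** The function $\phi$ is continuously differentiable and, for every $x$,
$$
\big\langle\nabla\phi(x)-\nabla\phi(t)-\nu(x-t),\ \nabla\phi(x)-\nabla\phi(t)-\beta(x-t)\big\rangle\le0 .
$$

Assumption 1 implies Assumption 2 at every $t$, by cocoercivity of the gradient of $\phi-\frac\nu2|\cdot|^2$. Assumption 2 does not require convexity, and it is symmetric in $(\nu,\beta)$. It is equivalent to
$$
\Big|\nabla\phi(x)-\nabla\phi(t)-\tfrac{\nu+\beta}2(x-t)\Big|\le\tfrac{|\beta-\nu|}2|x-t| . \tag{1}
$$
Integrating (1) along rays gives the two Gaussian tangent bounds at $t$. Together with (1), they justify the integrations by parts below.

In the rest of this section, Assumption 2 holds at $t=0$, and $\nabla\phi(0)=0$.

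**Lemma 1.** *Let $\nu,\beta$ be positive, in any order, and let $X\sim p$. Then*
$$
\mathbb E|\nabla\phi(X)|^2+\nu\beta\,\mathbb E|X|^2\le(\nu+\beta)d, \tag{2}
$$
*and $\mathrm{KL}(p\|g_b)\le\mathrm{KL}(g_\nu\|g_b)+\mathrm{KL}(g_\beta\|g_b)$ for every $b>0$.*

*Proof.* Integrating Assumption 2 against $p$ and using $\mathbb E\langle\nabla\phi(X),X\rangle=d$ gives (2). The logarithmic Sobolev inequality (A1), with $a=\nu\beta/b$, yields
$$
\mathrm{KL}(p\|g_b)\le\frac b{2\nu\beta}\Big(\mathbb E|\nabla\phi(X)|^2+\nu\beta\,\mathbb E|X|^2\Big)-d+\frac d2\log\frac{\nu\beta}{b^2}.
$$
The result follows from (2) and the identity $\mathrm{KL}(g_a\|g_b)=\frac d2\left(\frac ba-1+\log\frac ab\right)$. ∎

### 2.2. The sum rule

For $b>0$ and $s\in\mathbb R$, let
$$
\nu_s=s\nu+(1-s)b,\qquad\beta_s=s\beta+(1-s)b,\qquad\phi_s=s\phi+(1-s)\tfrac b2|\cdot|^2 .
$$
The set $I_b=\{s:\nu_s>0,\ \beta_s>0\}$ is an open interval containing $[0,1]$. For $s\in I_b$, we denote by $p_s$ the density proportional to $e^{-\phi_s}$.

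**Theorem 1 (Sum rule).** *For every $d\ge1$, $b>0$ and $\alpha\in I_b$,*
$$
D_\alpha(p\|g_b)\le D_\alpha(g_\nu\|g_b)+D_\alpha(g_\beta\|g_b). \tag{3}
$$

*Proof.* We use Herbst's argument [12]. The function $\Lambda(s)=\log\int p^sg_b^{1-s}$ is finite and analytic on $I_b$. It vanishes at $0$ and $1$, and satisfies
$$
s\Lambda'(s)-\Lambda(s)=\mathrm{KL}(p_s\|g_b).
$$
Define $\Lambda_\nu$ and $\Lambda_\beta$ in the same way from $g_\nu$ and $g_\beta$, whose tilted densities are $g_{\nu_s}$ and $g_{\beta_s}$. Set $\Delta=\Lambda_\nu+\Lambda_\beta-\Lambda$.

The sector condition is preserved by tilting, since
$$
\langle\nabla\phi_s(x)-\nu_sx,\nabla\phi_s(x)-\beta_sx\rangle=s^2\langle\nabla\phi(x)-\nu x,\nabla\phi(x)-\beta x\rangle\le0 .
$$
Lemma 1 applied to $p_s$ therefore gives $s\Delta'(s)-\Delta(s)\ge0$. Hence the analytic function $\Delta(s)/s$ is nondecreasing on $I_b$. It vanishes at $1$, so $\Delta(s)/(s(s-1))\ge0$, which is (3). ∎

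### 2.3. Variance bound and discussion

For $0<b<2\nu$, we have $\rho(g_a,g_b)=R_a(b)^d$ for $a\ge\nu$, where
$$
R_a(b)=\frac a{\sqrt{b(2a-b)}}.
$$
We set
$$
R(b)=R_\nu(b)R_\beta(b)=\frac{\nu\beta}{b\sqrt{(2\nu-b)(2\beta-b)}} . \tag{4}
$$

**Corollary 1.** *If $0<b<2\nu$, then $\rho(p,g_b)\le R(b)^d$. If $|f(x)|\le|x|^k$ with $k\in\mathbb N$, the unbiased IS estimator $\widehat{\mathcal I}$ of $\int fp$, based on $N$ samples of $g_b$, satisfies*
$$
\mathrm{Var}(\widehat{\mathcal I})\le\frac{R(b)^d}{N}\prod_{j=0}^{k-1}\frac{d+2j}{2\nu-b}.
$$

*Proof.* The first claim is (3) with $\alpha=2$. Next, $N\,\mathrm{Var}(\widehat{\mathcal I})\le\rho(p,g_b)\int|x|^{2k}p_2$. Since $\langle\nabla\phi_2(x),x\rangle\ge(2\nu-b)|x|^2$, integration by parts gives
$$
(2\nu-b)\int|x|^{2j+2}p_2\le(d+2j)\int|x|^{2j}p_2 ,
$$
and we conclude by induction on $j$. ∎

**Remark 1.** Let $G$ be standard Gaussian, and let $f\in C^1$ satisfy $|\nabla f(x)|\le\varepsilon|x|$ with $0<\varepsilon<1$. Theorem 1 with $\phi=\frac12|\cdot|^2-f$, $b=1$ and $\alpha=0$ reads
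$$
\mathbb E\,e^{f(G)-\mathbb Ef(G)}\le(1-\varepsilon^2)^{-d/2}.
$$
The Maurey–Pisier bound used in [5] is $(1-\pi^2\varepsilon^2/4)^{-d/2}$, and it requires $\varepsilon<2/\pi$.

**Remark 2.** Corollary 1 cannot be deduced from the two pointwise tangent bounds alone. For $d\ge2$, cut $\mathbb R^d$ into $k=\lfloor\kappa^{d/2}\rfloor$ congruent wedges whose common edge contains the origin. Given any $q$, one wedge has $q$-mass at most $1/k$. Consider the function equal to the majorant on that wedge and to the minorant elsewhere. After normalization it gives the wedge mass at least $1/2$, so that $\rho\ge k/4$.

## 3. Bound from an arbitrary tangency point

We first convert the sector condition into an inequality between two values of the potential.

**Lemma 2.** *Let $\psi\in C^1$ satisfy $|\nabla\psi(x)|^2\le L\langle\nabla\psi(x),x\rangle$ for every $x$. Then, for all $x,x'$ and $\lambda\in(0,1)$,*
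$$
\psi(x')-\psi(x)\le\frac L2\,\frac{|x'-\lambda x|^2}{1-\lambda^2}.
$$

*Proof.* Set $T=-\log\lambda$, $v=\lambda(x'-\lambda x)/(1-\lambda^2)$ and $\gamma(s)=e^{-s}(x-v)+e^sv$. Then $\gamma(0)=x$, $\gamma(T)=x'$ and $\dot\gamma=2e^sv-\gamma$. Therefore
$$
\frac{d}{ds}\psi(\gamma)\le2e^s\langle\nabla\psi(\gamma),v\rangle-\frac{|\nabla\psi(\gamma)|^2}L\le Le^{2s}|v|^2 .
$$
Integrating over $[0,T]$ gives the result. ∎

**Theorem 2.** *Let Assumption 2 hold at $t$, and let $0<b<2\nu$. Define*
$$
\overline\tau=\sqrt{1-\tfrac b{2\nu}},\qquad\underline\tau=\sqrt{1-\tfrac b{2\beta}},\qquad\mu=t-\tfrac2b(1-\overline\tau\,\underline\tau)\nabla\phi(t).
$$
*The proposal $q=\mathcal N(\mu,b^{-1}I_d)$ satisfies*
$$
\rho(p,q)\le R(b)^d\exp\Big(\tfrac2b(\underline\tau-\overline\tau)^2|\nabla\phi(t)|^2\Big). \tag{5}
$$

*Proof.* We may take $t=0$. Put $v=\nabla\phi(0)$ and $\tau=\overline\tau\,\underline\tau$. Apply Lemma 2 to $\psi=\phi-\langle v,\cdot\rangle-\frac\nu2|\cdot|^2$ with $\lambda=\overline\tau/\underline\tau$. Its right-hand side equals $\frac{\nu\beta}b|\underline\tau x'-\overline\tau x|^2$. Expanding the squares shows that
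$$
\tfrac\nu2(|x'|^2-|x|^2)+\tfrac b4|x|^2+\tfrac{\nu\beta}b|\underline\tau x'-\overline\tau x|^2=\tfrac{\nu\beta}b|x'-\tau x|^2 .
$$
Writing $x'=\tau x+y$ and using the definition of $\mu$, we obtain, for all $x,y$,
$$
\phi(\tau x+y)\le\phi(x)-\tfrac b4|x-\mu|^2+Q(y),\qquad Q(y)=\tfrac{\nu\beta}b|y|^2+\langle v,y\rangle+\tfrac b4|\mu|^2 .
$$
Since $b^2/(4\nu\beta)=(1-\overline\tau^2)(1-\underline\tau^2)$, we have $\min Q=(\underline\tau-\overline\tau)^2|v|^2/b$.

Following Maurey [13], we apply the Prékopa–Leindler inequality (A2), viewing $\tau x+y$ as the midpoint of $2\tau x$ and $2y$:
$$
\mathcal Z^2\ge(4\tau)^d\int e^{-2\phi(x)+\frac b2|x-\mu|^2}dx\int e^{-2Q(y)}dy
=\mathcal Z^2\rho(p,q)\Big(\frac{2b\tau}{\sqrt{\nu\beta}}\Big)^de^{-2\min Q}.
$$
As $R(b)=\sqrt{\nu\beta}/(2b\tau)$, this is (5). ∎

Under Assumption 1, the mode need not be known. By (1), moving $t$ to the centre $t-\nabla\phi(t)/\beta$ of its tangent minorant multiplies $|\nabla\phi(t)|$ by at most $1-1/\kappa$. Along this iteration, the last factor in (5) tends to one geometrically.

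## 4. Sharpness Analysis

Throughout this section, $\nu<b<\beta$ are fixed and $d\to\infty$. Write $x=(x_1,y)\in\mathbb R\times\mathbb R^{d-1}$, and define $\omega\in(0,\pi/2)$ by $\sin^2\omega=(b-\nu)/L$. The *cone target* $p^K$ has potential
$$
\phi^K(x)=\tfrac\nu2|x|^2+\tfrac L2\operatorname{dist}(x,K)^2,\qquad K=\{x:\ |y|\cos\omega\le x_1\sin\omega\}. \tag{6}
$$
It satisfies Assumption 1 by (A3), and its mode is $0$. It coincides with its tangent majorant on $K$, and with its tangent minorant on the polar cone.

### 4.1. Preliminary lemma

**Lemma 3.** *For every compact subset of $I_b$ there is $\delta>0$ such that, uniformly for $s$ in that subset,*
$$
\int e^{-\phi^K_s}=\Big(\frac{2\pi}b\Big)^{d/2}\Big(\frac{b^2}{\nu_s\beta_s}\Big)^{(d-1)/2}\big(1+O(e^{-\delta d})\big). \tag{7}
$$
*Moreover, let $\xi=x_1/|y|$ and $\xi_s=s\sqrt{(b-\nu)(\beta-b)}/b$. Under $p^K_s$, the variables $\sqrt d\,(\xi-\xi_s)$ are bounded in probability.*

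*Proof.* By homogeneity and rotational symmetry, $\phi^K_s(x)=\frac12|y|^2P_s(\xi)$, where $P_s$ does not depend on $d$. Integrating out $y$ gives
$$
\int e^{-\phi_s^K}=C_d\int_{\mathbb R}P_s(\xi)^{-d/2}\,d\xi ,
$$
where $C_d$ depends only on $d$. The density of $\xi$ is proportional to $P_s^{-d/2}$.

For $\xi\in S=[-\tan\omega,\cot\omega]$, the distance to $K$ is $|y|(\cos\omega-\xi\sin\omega)$. On $S$, the function $P_s$ thus equals
$$
P_s^\circ(\xi)=\nu_s(1+\xi^2)+sL(\cos\omega-\xi\sin\omega)^2=b(\xi-\xi_s)^2+m_s,\qquad m_s=\frac{\nu_s\beta_s}b .
$$
The conditions $\nu_s>0$ and $\beta_s>0$ say exactly that $\xi_s$ is interior to $S$.

The curvature of $\phi^K_s$ is at least $\min(\nu_s,\beta_s)$, so $P_s$ is strongly convex. Hence both $P_s$ and $P_s^\circ$ are at least $m_s(1+\eta(\xi-\xi_s)^2)$ on $\mathbb R$, with $\eta>0$ locally uniform in $s$. The integrals of $(P_s/m_s)^{-d/2}$ and $(P^\circ_s/m_s)^{-d/2}$ outside $S$ are therefore exponentially small, while their common integral over $S$ is of order $d^{-1/2}$.

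We may thus replace $P_s$ by $P_s^\circ$. The potential becomes $\frac b2(x_1-\xi_s|y|)^2+\frac{m_s}2|y|^2$, and integrating in $x_1$, then in $y$, gives (7).

The same estimates bound the density of $\sqrt d(\xi-\xi_s)$ at $u$ by $C(1+\eta u^2/d)^{-d/2}\le C/(1+\eta u^2/2)$. This proves the last claim. ∎

### 4.2. Sharpness theorem

**Theorem 3.** *For every $\alpha\in I_b$,*
$$
D_\alpha(p^K\|g_b)=\frac{d-1}d\Big(D_\alpha(g_\nu\|g_b)+D_\alpha(g_\beta\|g_b)\Big)+o(1).
$$
*In particular, if $b<2\nu$, then $\rho(p^K,g_b)=(1+o(1))R(b)^{d-1}$.*

*Proof.* With the notation of the proof of Theorem 1, (7) gives, locally uniformly in $s$,
$$
\Lambda(s)=\frac{d-1}2\Big(\log\frac{b^2}{\nu_s\beta_s}-s\log\frac{b^2}{\nu\beta}\Big)+O(e^{-\delta d}).
$$
The main term is $\frac{d-1}d(\Lambda_\nu+\Lambda_\beta)(s)$, which settles the case $\alpha\notin\{0,1\}$.

The remaining divergences are $-\Lambda'(0)$ and $\Lambda'(1)$. By convexity, each derivative lies between the left and right difference quotients of step $d^{-2}$. Since the main term has second derivative $O(d)$, these quotients differ from its derivative by $o(1)$. ∎

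**Remark 3.** The cone moves the mean far from the mode. In the setting of Section 2, the Cauchy–Schwarz inequality gives $\mathbb E|\nabla\phi(X)|^2\,\mathbb E|X-\mathbb EX|^2\ge d^2$. Together with (2), this yields
$$
|\mathbb EX|\le\sqrt d\,(\nu^{-1/2}-\beta^{-1/2}). \tag{8}
$$
The cone with $b=\sqrt{\nu\beta}$ attains this constant asymptotically. Indeed, by Lemma 3, $X_1/\sqrt d$ tends in probability to $\xi_1/\sqrt{m_1}=\nu^{-1/2}-\beta^{-1/2}$, and its second moment is bounded.

**Remark 4.** For $\nu<b<\min(\beta,2\nu)$, the bound (5) is also attained up to a constant factor. Take the product of the one-dimensional tangent majorant in the direction $\nabla\phi(t)$ and a cone target on the orthogonal hyperplane. A Gaussian integral shows that the first factor contributes $R_\nu(b)$ times the exponential in (5).

## 5. Application to the tuning of importance samplers

The function $\log R$ is strictly convex on $(0,2\nu)$. Its minimizer solves
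$$
2b^2-3(\nu+\beta)b+4\nu\beta=0, \tag{9}
$$
which gives
$$
b_\star=\frac{3(\nu+\beta)-\sqrt{9(\nu+\beta)^2-32\nu\beta}}4,\qquad R_\star=R(b_\star).
$$
The left-hand side of (9) is positive at $\nu$, and negative at $\beta$ and $4\nu/3$. Hence $\nu<b_\star<\min(\beta,4\nu/3)$. We now show that neither non-Gaussian proposals nor further tangency points do substantially better than $g_{b_\star}$.

### 5.1. Preliminary lemmas

The first lemma compares a Gaussian proposal with all radial ones.

**Lemma 4.** *Fix $0<b<2\nu$. For each $d$, let $\phi$ satisfy Assumption 1 and be positively homogeneous of degree two, and set $h(x)=4\phi(x)/|x|^2-b$. Suppose that $\sqrt d\,(h-b)$ is bounded in probability under $p_2$. Then there is $c>0$ such that, for all large $d$ and every radial density $q$,*
$$
\int_{b|x|^2\le2d}\frac{p^2}q\ge c\,\rho(p,g_b).
$$

*Proof.* We have $p^2=\rho(p,g_b)\,p_2\,g_b$ and $p_2(x)\propto e^{-h(x)|x|^2/2}$, where $h>0$ depends only on the direction of $x$. Let $k_a$ and $k$ be the densities of the radius under $g_a$ and $q$. Under $p_2$, given the direction, the radius has density $k_h$.

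With $r=\sqrt{2d/b}$, the Cauchy–Schwarz inequality gives
$$
\frac1{\rho(p,g_b)}\int_{|x|\le r}\frac{p^2}q=\mathbb E\int_0^r\frac{k_hk_b}k\ge\mathbb E\Big(\int_0^r\sqrt{k_hk_b}\Big)^2 .
$$
Now $\sqrt{k_hk_b}=\big(\frac{2\sqrt{hb}}{h+b}\big)^{d/2}k_{(h+b)/2}$, and $\int_0^rk_{(h+b)/2}\ge\mathbb P(\chi^2_d\le d)\ge\frac12$. The right-hand side is therefore at least
$$
\frac14\,\mathbb E\Big[\Big(1-\frac{(h-b)^2}{(h+b)^2}\Big)^{d/2}\Big],
$$
which stays bounded away from zero by hypothesis. ∎

The second lemma modifies a cone target so that it looks Gaussian at prescribed points. The construction is in the spirit of smooth convex interpolation [14].

**Lemma 5.** *Let $K$ be a closed convex cone with projection $\Pi$, and define $\phi^K$ by the formula in (6). Let $t_0=0$ and $t_m=|t_m|e_m$, with unit vectors $e_m$, for $1\le m\le M$. Set $H(z)=\max_{1\le m\le M}\langle e_m,z\rangle^2$. There is a potential $\phi$ satisfying Assumption 1 such that:*

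*(i) at $t_0,\dots,t_M$, it has the same values and gradients as $\phi^0=(\frac\nu2+\frac L3)|\cdot|^2$;*

*(ii) for every $x$, $\ -\frac L4H(x-\Pi x)\le\phi(x)-\phi^K(x)\le L\,H(\Pi x)$.*

*Proof.* Put $z_m=t_m/3$ and
$$
\ell(z)=\max_{0\le m\le M}\big(2\langle z_m,z\rangle-|z_m|^2\big).
$$
Then $0\le\ell\le H$ and $\ell(z_m)=|z_m|^2$. Let $w$ be the supremum of all affine functions that are at most $\ell$ on $E=K\cup\{z_1,\dots,z_M\}$. Thus $w\ge\ell$ everywhere, with equality on $E$. Define
$$
\psi(x)=\min_z\big(\tfrac12|x-z|^2+w(z)\big),\qquad\phi=\tfrac\nu2|\cdot|^2+L\psi .
$$
By (A3), $\phi$ satisfies Assumption 1.

(i) The vector $t_m-z_m=2z_m$ is a subgradient of $\ell$ at $z_m$, hence also of $w$. The minimum defining $\psi(t_m)$ is therefore attained at $z_m$. This gives $\psi(t_m)=|t_m|^2/3$ and $\nabla\psi(t_m)=2t_m/3$.

(ii) Choosing $z=\Pi x$ gives the upper bound. For the lower bound, let $v=x-\Pi x$, so that $\langle v,\cdot\rangle\le0$ on $K$ and $\langle v,x\rangle=|v|^2$. We also have $\langle v,z_m\rangle\le|z_m|^2+H(v)/4$. The affine function $\langle v,\cdot\rangle-H(v)/4$ is thus at most $\ell$ on $E$, and hence at most $w$ everywhere. Consequently,
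$$
\psi(x)\ge\langle v,x\rangle-\tfrac12|v|^2-\tfrac14H(v)=\tfrac12\operatorname{dist}(x,K)^2-\tfrac14H(v).\qquad∎
$$

### 5.2. Minimax theorem

Let $\mathcal F$ be the set of potentials satisfying Assumption 1 with $\phi(0)=0$ and $\nabla\phi(0)=0$. A *sequential method with $M$ points* evaluates $(\phi,\nabla\phi)$ at $M$ points, each chosen deterministically from the previous answers. It then returns an arbitrary probability density $q_\phi$. No limit is placed on its computations.

**Theorem 4 (Minimax proposal).** *There is $c>0$, depending only on $\kappa$, such that for all $d\ge1$ and $M\ge1$,*
$$
c\,M^{-16\kappa}R_\star^d\ \le\ \inf_{\text{methods with $M$ points}}\ \sup_{\phi\in\mathcal F}\ \rho(p,q_\phi)\ \le\ R_\star^d .
$$
*The upper bound is guaranteed by $g_{b_\star}$, which requires no evaluation.*

*Proof.* The upper bound is Corollary 1. For the lower bound, a dilation reduces the parameters to $\kappa$. Since $\rho\ge1$, it suffices to treat large $d$. Take $b=b_\star$, and let $K$ be the cone in (6).

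**Radial proposals.** For the cone target, $h=P_2(\xi)/(1+\xi^2)$. This function of $\xi$ is smooth near $\xi_2$, where it takes the value
$$
\frac{b\,(2\nu-b)(2\beta-b)}{b^2+4(b-\nu)(\beta-b)} .
$$
This value equals $b$ precisely because of (9). By Lemma 3, the hypothesis of Lemma 4 holds. Together with Theorem 3, it gives a constant $c'>0$ such that
$$
\int_{b|x|^2\le2d}\frac{(p^K)^2}{\bar q}\ge c'R_\star^d\quad\text{for every radial density }\bar q. \tag{10}
$$

**Indistinguishable targets.** We fix the answers in advance, as in deterministic lower bounds for volume computation [15]. Run the method on $\phi^0$, obtaining points $t_1,\dots,t_M$ and a proposal $q$. For an orthogonal matrix $U$, let $p_U$ be the target given by Lemma 5 for the cone $UK$. By (i), its potential belongs to $\mathcal F$, and the method returns the same $q$ on it. By (ii),
$$
p_U(Ux)\ge\underline p_U(x):=\frac{p^K(x)\,e^{-LH(U\Pi x)}}{Y_U},\qquad Y_U=\int p^K(z)\,e^{\frac L4H(U(z-\Pi z))}dz .
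$$

**Averaging over rotations.** Let $U$ be Haar distributed, and let $\Theta$ be a coordinate of a uniform unit vector. If $\chi_d$ is independent of $\Theta$, then $\chi_d\Theta$ is standard normal. By Jensen's inequality,
$$
\mathbb E\,e^{d\Theta^2/4}\le\mathbb E\,e^{\chi_d^2\Theta^2/4}=\sqrt2 .
$$
For $X\sim p^K$, we have $L|X-\Pi X|^2\le2\phi^K(X)$, and the latter variable has law $\chi^2_d$ by homogeneity. Bounding the exponential of a maximum by a sum of $M$ exponentials, we obtain
$$
\mathbb E\,Y_U\le\sqrt2M,\qquad\mathbb E\,H(Uz)\le\frac{4|z|^2}d\log(\sqrt2M)\quad\text{for every }z .
$$
If $b|x|^2\le2d$, then $4L|\Pi x|^2/d\le8(\kappa-1)$. For such $x$, Jensen's inequality gives
$$
\mathbb E\,\underline p_U(x)\ge p^K(x)\exp\big(-L\,\mathbb EH(U\Pi x)-\log\mathbb EY_U\big)\ge p^K(x)\,(\sqrt2M)^{-8\kappa}.
$$
The density $\bar q(x)=\mathbb E\,q(Ux)$ is radial. By the Cauchy–Schwarz inequality and (10),
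$$
\sup_U\rho(p_U,q)\ge\int\mathbb E\Big[\frac{\underline p_U(x)^2}{q(Ux)}\Big]dx\ge\int\frac{(\mathbb E\,\underline p_U)^2}{\bar q}\ge c'(\sqrt2M)^{-16\kappa}R_\star^d .\qquad∎
$$

**Remark 5.** Taking $M=1$ shows that heavy-tailed or mixture proposals improve on $g_{b_\star}$ by at most a constant factor in the worst case. For fixed $\kappa$ and $M=e^{o(d)}$, the minimax value is $R_\star^{d+o(d)}$. The lower bound concerns the true value of $\rho$, so it also applies to any certified upper bound on it. It does not cover methods that choose their points at random.

## 6. Numerical Results

Table 1 evaluates the closed-form bounds on $\rho^{1/d}$. Its last column is established in Section 7.

| $\kappa$ | $b_\star/\nu$ | One-point envelopes [1] | Bounded weights | $R_\star$ | Known mean |
|---|---|---|---|---|---|
| $1.1$ | 1.045 | 1.1 | 1.0488 | 1.0023 | 1.0011 |
| $2$ | 1.219 | 2 | 1.4142 | 1.1133 | 1.0607 |
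| $10$ | 1.317 | 10 | 3.1623 | 2.1256 | 1.7393 |
| $\to\infty$ | $4/3$ | $\kappa$ | $\sqrt\kappa$ | $\sim\frac{3\sqrt3}8\sqrt\kappa$ | $\sim\frac12\sqrt\kappa$ |

*Table 1. Optimal proposal precision, and guaranteed second moment of the weights per coordinate.*

For instance, when $\kappa=1.1$ and $d=1000$, bounded weights give $\rho\le5\times10^{20}$, whereas Corollary 1 gives $\rho<10$.

## 7. Extension to targets with known mean

Remark 3 suggests that centring the proposal at the mean should be more effective. The next theorem quantifies the gain. Its first part follows the rotation and central limit argument that Nakamura and Tsuji [10] use for inverse Brascamp–Lieb inequalities, which goes back to K. Ball.

**Theorem 5.** *Let $\mathcal C$ be the set of densities with mean zero that satisfy Assumption 1. For every $d\ge1$ and $0<b<2\nu$,*
$$
\max_{p\in\mathcal C}\rho(p,g_b)=\max\{R_\nu(b),R_\beta(b)\}^d. \tag{11}
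$$
*Moreover, there is $c>0$, depending only on $\kappa$, such that*
$$
c\Big(\frac{\kappa+1}{2\sqrt\kappa}\Big)^d\le\inf_q\ \sup_{p\in\mathcal C}\rho(p,q)\le\Big(\frac{\kappa+1}{2\sqrt\kappa}\Big)^d ,
$$
*where $q$ ranges over all densities. The upper bound is guaranteed by the centred Gaussian of variance $\frac12(\nu^{-1}+\beta^{-1})$.*

*Proof.* **Existence of a maximizer.** By (8), the mode $t$ of any $p\in\mathcal C$ satisfies $|t|\le\sqrt{d/\nu}$. The tangent bounds give
$$
(\nu/2\pi)^{d/2}\le p(t)\le(\beta/2\pi)^{d/2},\qquad p(x)\le p(t)e^{-\nu|x-t|^2/2}.
$$
By the Arzelà–Ascoli theorem and dominated convergence, $\mathcal C$ is compact for locally uniform convergence, and $\rho(\cdot,g_b)$ is continuous on it. Let $p$ attain the maximum $V$.

**Reduction to Gaussians.** The density
$$
P(x,y)=p\Big(\frac{x+y}{\sqrt2}\Big)\,p\Big(\frac{x-y}{\sqrt2}\Big)
$$
satisfies Assumption 1 on $\mathbb R^{2d}$. Each conditional density $P(\cdot\,|x)$ is even, so it belongs to $\mathcal C$.

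The marginal $\tilde p$ of $x$ also belongs to $\mathcal C$. Indeed, it has mean zero, $e^{\nu|x|^2/2}\tilde p(x)$ is log-concave by (A2), and $e^{\beta|x|^2/2}\tilde p(x)$ is log-convex by Hölder's inequality.

By rotation invariance of $g_b\otimes g_b$,
$$
V^2=\rho(P,g_b\otimes g_b)=\int\frac{\tilde p(x)^2}{g_b(x)}\,\rho\big(P(\cdot\,|x),g_b\big)\,dx\le V\rho(\tilde p,g_b).
$$
Hence $\tilde p$ is also a maximizer. By iteration, so is the law of the normalized sum of $2^n$ independent copies of $p$. The central limit theorem and compactness then provide a Gaussian maximizer.

Its precision matrix has eigenvalues $a_i\in[\nu,\beta]$, so $V=\prod_iR_{a_i}(b)$. Since $R_a(b)^{-2}=1-(1-b/a)^2$, each factor is largest at an endpoint. This proves (11).

**Minimax value.** For $b=2\nu\beta/(\nu+\beta)$, both $R_\nu(b)$ and $R_\beta(b)$ equal $(\kappa+1)/(2\sqrt\kappa)$, which gives the upper bound.

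Let $p$ be the centred Gaussian with precision $\nu$ on $k=\lfloor d/(\kappa+1)\rfloor$ coordinates and $\beta$ on the others. It attains (11). Under $p_2$,
$$
b|X|^2\sim\kappa\chi^2_k+\kappa^{-1}\chi^2_{d-k},\qquad h(X)|X|^2\sim\chi^2_d .
$$
Both variables have mean $d+O(1)$ and variance $O(d)$, so the hypothesis of Lemma 4 holds. For any $q$, Jensen's inequality shows that the average of $\rho(\cdot,q)$ over the rotations of $p$ is at least $\rho(p,\bar q)$, where $\bar q$ is the rotational average of $q$. Lemma 4 gives the lower bound for large $d$, and $\rho\ge1$ covers the remaining dimensions. ∎

## 8. Conclusion

The two Gaussians tangent at the mode determine the worst-case performance of importance sampling. Their divergences add when the proposal is centred at the mode. For the second moment, only the larger one counts when it is centred at the mean. In both cases, an explicit Gaussian proposal is minimax among all proposals, up to a factor independent of the dimension.

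By a linear change of variables, these results cover curvature matrices that are proportional to each other. We have not determined the minimax value for general pairs of matrices. Another open question is whether the sum rule comes from a convex ordering between the weight $p/g_b$ and the product of the two independent Gaussian weights.

## Appendix A. Classical results

**(A1) Logarithmic Sobolev inequality** [16]. If $p$ is a positive $C^1$ density with finite second moment and finite Fisher information, then, for every $a>0$,
$$
\int p\log p\le\frac1{2a}\int|\nabla\log p|^2p-d+\frac d2\log\frac a{2\pi}.
$$

**(A2) Prékopa–Leindler inequality** [17]. If nonnegative integrable functions satisfy $F(\frac{x+y}2)^2\ge F_1(x)F_2(y)$ for all $x,y$, then $(\int F)^2\ge\int F_1\int F_2$. Marginals of log-concave functions are log-concave.

**(A3) Moreau envelopes** [18]. Let $w$ be proper, convex and lower semicontinuous. Then $\psi(x)=\min_z\big(\frac12|x-z|^2+w(z)\big)$ and $\frac12|x|^2-\psi(x)$ are convex. The minimizer $z$ is characterized by $x-z\in\partial w(z)$, and $\nabla\psi(x)=x-z$.
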